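\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\T}{\mathcal{T}}
\newcommand{\md}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\FHC}{F_{\mathrm{HC}}}

\title{Optimal transport with potentials through space-time loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic optimal transport (OT) with potentials is the variational problem behind
the multimarginal flow matching method of Kansal et al.\ (2026).
Their main theorem says that the velocity of a minimizer is the gradient of a
solution of a forced Hamilton--Jacobi equation.
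We prove it with a single variation.
Sending a little mass around a closed loop in space-time shows that an explicit
vector field has zero circulation. The field is therefore a gradient, and its
space and time components are the two equations.
The argument needs no Lagrange multiplier, gauge transformation, duality or
convexity.
We also give a short proof of the companion result that minimizers converge to
piecewise OT as the potentials harden. There, expanding one square replaces the
compactness argument in the space of flows.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many evolving populations can be observed only through snapshots taken at a few
times, and the motion in between has to be inferred.
Flow matching \citep{lipman,tong} can do this by joining consecutive snapshots
with straight segments, at the price of a velocity jump at every observation.
\citet{kansal} remove the jumps by replacing the intermediate constraints with
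potential terms in the dynamic OT action. They call the result the
\emph{OT + potentials} (OTP) problem.

Their main theorem (Theorem~3.2 there) gives the Euler--Lagrange (E-L) equations
of this problem, and with them the force law on which their algorithm is built.
Its derivation introduces a multiplier $\varphi$, integrates by parts, varies
three fields separately, and removes a leftover term by a change of gauge.
That calculation takes the existence of $\varphi$ for granted.
A second result (their Propositions~3.1 and~A.5) recovers piecewise OT in the
limit of hard potentials, by equi-coercivity and $\Gamma$-convergence.

We obtain both results by direct comparison with explicit competitors.
This paper provides:
\begin{itemize}
\item \textbf{A one-variation proof of the E-L equations}, in which $\varphi$ is
constructed as a line integral. It allows strengths of either sign, arbitrary
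temporal kernels, and any statistical distance that has a functional derivative.
\item \textbf{A direct proof of the hard-potential limit}, which also gives
strong convergence of the velocities.
\end{itemize}
The two proofs are independent, and neither uses a result of \citet{kansal}.

\section{Background and preliminaries}
\label{sec:background}

\subsection{Flows and the OTP action}

Fix times $0=t_0<t_1<\dots<t_{K+1}=1$ and marginals $\mu_{t_k}$ in
$\mathcal P_2(\R^d)$, the probability measures with finite second moment.
A \emph{flow} is a weakly continuous curve $\rho_t\in\mathcal P_2(\R^d)$ from
$\mu_0$ to $\mu_1$, together with a Borel velocity field $u_t$, such that
$\partial_t\rho+\nabla\cdot(\rho u)=0$ in distributions and
\[
 \T[\rho,u]:=\int_0^1\!\!\int\tfrac12\|u_t\|^2\dd\rho_t\dd t<\infty .
\]
Given strengths $w_k\in\R$, integrable kernels $\lambda_k\ge0$ and a statistical
distance $\md\ge0$, the OTP problem is to minimize
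\begin{equation}
\label{eq:action}
 F[\rho,u]:=\T[\rho,u]+\sum_{k=1}^K w_kP_k[\rho],
 \qquad
 P_k[\rho]:=\int_0^1\lambda_k(t)\,\md[\rho_t,\mu_{t_k}]\dd t,
\end{equation}
over the flows for which every $P_k$ is finite.
This is the action of \citet{kansal}: their multiplier term vanishes on flows,
and the factor $\rho_t(x)$ in their potential integrates to one.
The \emph{hard-constrained} action $\FHC$ equals $\T$ if $\rho_{t_k}=\mu_{t_k}$
for all $k$, and $+\infty$ otherwise.

\subsection{Functional derivatives}
\label{sec:derivatives}

The E-L equations are stated in \citet{kansal} without function spaces, so we
first fix their meaning.

\paragraph{The occupied region.}
Let $\Omega\subset(0,1)\times\R^d$ be the largest open set on which $\rho$ has a
density that is locally bounded away from zero.
The original derivation treats $\rho$ as a differentiable density. For such
$\rho$, and indeed for any continuous density, $\Omega=\{\rho>0\}$. It then
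carries all the mass, and it is all of $(0,1)\times\R^d$ when $\rho$ is positive.
No equation can be required where $\rho=0$, since $u$ can be changed at will
there without affecting the constraint or the action.

\paragraph{The derivatives $g_k$.}
The theorem is phrased in terms of
$g_k(x,t)=\delta\md[\rho_t,\mu_{t_k}]/\delta\rho_t(x)$, and so presupposes that
this derivative exists. We need it only along smooth local perturbations:
$\lambda_kg_k\in L^1_{\rm loc}(\Omega)$, and
\begin{equation}
\label{eq:derivative}
 P_k[\rho+\varepsilon r]
 =P_k[\rho]+\varepsilon\int_\Omega\lambda_k\,g_k\,r\dd x\dd t+o(\varepsilon)
\end{equation}
for each $r\in C_c^\infty(\Omega)$ with $\int r_t\dd x=0$ at all
times.\footnote{The distances $\W^2$, $\mathrm{MMD}^2$ and KL are convex in their
first argument, so their difference quotients are monotone in $\varepsilon$.
For them, Eq.~\ref{eq:derivative} follows by dominated convergence from the
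derivative at each fixed time, once $P_k[\rho\pm\varepsilon r]$ is finite for
some $\varepsilon>0$.}

\subsection{Optimal transport}
\label{sec:ot}

The main theorem needs no OT theory. For the hard-potential limit we use the
metric $\W$, the existence of optimal couplings, and three textbook facts.
\begin{itemize}
\item[(F1)] Every flow has sample trajectories: there is a random absolutely
continuous path $X$ with $X_t\sim\rho_t$ for all $t$ and $\dot X_t=u_t(X_t)$ for
a.e.\ $t$ \citep[Thm.~8.2.1]{ags}.
\item[(F2)] If $\alpha,\beta\in\mathcal P_2$ and $\alpha$ is absolutely
continuous, their optimal coupling is unique and is induced by the gradient of a
convex function \citep[Thm.~9.4]{villani}. This is Brenier's theorem.
\item[(F3)] Convergence in $\W$ is equivalent to weak convergence together with
convergence of second moments \citep[Thm.~6.9]{villani}.
\end{itemize}
Suppose the marginals are absolutely continuous. Let $\pi_k$ be the optimal
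coupling of $\mu_{t_k}$ and $\mu_{t_{k+1}}$, and put $I_k=[t_k,t_{k+1}]$ and
$\Delta_k=t_{k+1}-t_k$.
On $I_k$, the \emph{piecewise OT flow} $(\rho^*,u^*)$ moves $x$ to $y$ at
constant velocity, where $(x,y)\sim\pi_k$.
Gradients of convex functions are monotone, so distinct particles do not meet in
the interior of $I_k$, and $u^*$ is well defined \citep{mccann}.
The kinetic energy of this flow is
\[
 E^*:=\sum_{k=0}^K\frac{\W^2(\mu_{t_k},\mu_{t_{k+1}})}{2\Delta_k}.
\]

\section{The OTP problem by direct comparison}
\label{sec:results}

We state the hard-potential limit (Sec.~\ref{sec:hard}) and then the main theorem
(Sec.~\ref{sec:el}). The three statements below carry the same numbers as their
counterparts in \citet{kansal}.

\subsection{Hard potentials: comparison with a polygon}
\label{sec:hard}

\begin{proposition}[Hard-potential limit, informal]
\label{prop:informal}
Take $\md=\W^2$. If $w_k\to\infty$ while $\lambda_k$ concentrates at $t_k$ fast
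enough, then the OTP action, its minimum value and its minimizers converge to
$\FHC$, $E^*$ and $(\rho^*,u^*)$, respectively.
\end{proposition}

App.~\ref{app:hard} contains the exact statement and its proof.
The idea is to compare a sample trajectory with a polygon whose vertices have
exactly the prescribed marginals.
Up to a vanishing error, $\T-E^*$ is the energy of the difference between the two
paths plus the excess transport cost of the polygon.
Both are nonnegative, so along minimizers both tend to zero.

\subsection{Minimizers: comparison along a loop}
\label{sec:el}

\begin{theorem}[E-L equations]
\label{thm:el}
Let $(\rho,u)$ minimize the OTP action (Eq.~\ref{eq:action}), with $\Omega$ and
$g_k$ as in Sec.~\ref{sec:derivatives}.
Then, in addition to the continuity equation, there is
$\varphi\in W^{1,1}_{\rm loc}(\Omega)$ such that
\begin{equation}
\label{eq:el}
 u_t=\nabla\varphi_t,
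 \qquad
 \partial_t\varphi_t+\frac{\|\nabla\varphi_t\|^2}{2}
 =G:=\sum_{k=1}^K w_k\lambda_k(t)\,g_k(x,t)
\end{equation}
almost everywhere in $\Omega$.
On any open subset where $u$ and $G$ are continuous, $\varphi$ is $C^1$ and the
equations hold at every point.
\end{theorem}

\begin{corollary}[Sample trajectories]
\label{cor:newton}
On any open subset of $\Omega$ where $u$ is $C^1$ and $G,\nabla G$ are
continuous, the sample trajectories of a minimizer obey
\[
 \ddot X_t=\nabla G(X_t,t)=\sum_{k=1}^K w_k\lambda_k(t)\,\nabla g_k(X_t,t).
\]
\end{corollary}

Both are proved in App.~\ref{app:el}.
The starting point is that the two equations in Eq.~\ref{eq:el} form one equation
in space-time:
\begin{equation}
\label{eq:omega}
 \nabla_{t,x}\,\varphi=\omega,
 \qquad
 \omega:=\bigl(G-\tfrac12\|u\|^2,\;u\bigr).
\end{equation}
So the theorem says that $\omega$ has zero circulation around every loop.
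The continuity equation, in turn, says that $(\rho,\rho u)$ is divergence-free in
space-time. This remains true if we add a small current running around a loop,
in either direction. The first-order change in the action is exactly the
circulation of $\omega$, which must therefore vanish.

\section{Related work}
\label{sec:related}

The statements of Sec.~\ref{sec:results} are due to \citet{kansal}.
Their derivation of Eq.~\ref{eq:el} extends the multiplier calculation of
\citet{bb}, to whom the use of the variables $(\rho,\rho u)$ in OT is also due.
That calculation identifies the equations a multiplier would satisfy, and needs a
separate existence argument to become a proof.
In mean field planning, \citet{ops} and \citet{gmst} supply one through convex
duality, a priori estimates and a relaxed dual problem.
Their theory also treats rough densities, but it relies on convexity, which the
OTP action can lose when some $w_k<0$.
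\citet{cp} derive Newton laws for related actions by a formal Riemannian
calculation in which velocities are gradients from the outset.

Closest to our argument is that of \citet{bfg}. For smooth positive densities on
the circle, with a local potential, they solve the continuity equation by a
stream function. They then compute its second-order E-L equation, integrate back
to the Hamilton--Jacobi equation, and correct by a function of time. They also
outline a version in higher dimensions.
The loop variation skips these steps. It never differentiates $\rho$ or $u$, and
it is the same in every dimension and for every topology of $\Omega$.

Our ingredients are classical.
That a field orthogonal to all divergence-free test fields is a gradient is
de~Rham's lemma. The proof by mollified loops, which we include in full, is known
from mathematical fluid mechanics \citep[Sec.~III.1]{galdi}.
Its discrete analogue is the construction of node potentials from cycle
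optimality in minimum-cost flows \citep{amo}.
For variational principles over closed forms, see \citet{serre}.
\citet{evans} uses closed curves in space to explain why static optimal maps have
potentials, and \citet{cabrera} adapts this to the endpoints of interacting paths.
Here the loops also run in the time direction, which is what produces the
Hamilton--Jacobi equation together with $u=\nabla\varphi$.
Finally, App.~\ref{app:hard} combines the familiar orthogonality between a linear
spline and its interpolation error with the usual stability argument for optimal
couplings \citep[Ch.~5]{villani}.

\section{Conclusion}
\label{sec:conclusion}

The E-L equations of the OTP problem express one fact: circulating mass around a
space-time loop cannot lower the action of a minimizer.
The hard-potential limit follows from comparing each trajectory with a polygon.

\paragraph{Limitations and future work.}
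Like the original, Theorem~\ref{thm:el} is a necessary condition for minimizers
described by densities. It does not address their existence or regularity, or
mass lying outside $\Omega$ when $\rho$ is not a continuous density.
For rescaled kernels, we prove the hard-potential limit when the kernel shape has
a finite first moment. The original statement omits this condition but its proof
uses it, and App.~\ref{app:tails} shows that it cannot simply be dropped.
The error bounds of \citet{kansal} for their training algorithm are separate
results, which we do not revisit.

\section*{Impact Statement}
This work is theoretical. Its purpose is to make the foundations of an existing
trajectory inference method easier to verify.

\appendix

\section{Proofs of theorems}

\subsection{The E-L equations}
\label{app:el}

\begin{proof}[Proof of Theorem~\ref{thm:el}]
We show that the field $\omega$ of Eq.~\ref{eq:omega} is a space-time gradient.
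It is locally integrable on $\Omega$, because $\T<\infty$ and $\rho$ is locally
bounded away from zero.

\medskip\noindent\textbf{The variation.}
Let $j=(r,m)\in C_c^\infty(\Omega;\R\times\R^d)$ satisfy
$\partial_tr+\nabla\cdot m=0$.
Then $\int r_t\dd x$ is constant in $t$, hence zero.
For small $|\varepsilon|$, modify the minimizer on the support of $j$ by
\[
 \rho^\varepsilon=\rho+\varepsilon r,
 \qquad
 u^\varepsilon=u+\varepsilon\,\frac{m-ru}{\rho^\varepsilon}.
\]
There $\rho^\varepsilon$ stays bounded away from zero, and
$\rho^\varepsilon u^\varepsilon=\rho u+\varepsilon m$.
So $(\rho^\varepsilon,u^\varepsilon)$ is a flow with the same endpoints.
Expanding the square gives
\[
 \tfrac12\rho^\varepsilon\|u^\varepsilon\|^2
 =\tfrac12\rho\|u\|^2
 +\varepsilon\bigl(u\cdot m-\tfrac12\|u\|^2r\bigr)
 +\varepsilon^2\,\frac{\|m-ru\|^2}{2\rho^\varepsilon}.
\]
Together with Eq.~\ref{eq:derivative}, this shows that $F$ changes by
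$\varepsilon\int_\Omega\omega\cdot j+o(\varepsilon)$.
Since $\varepsilon$ may have either sign, minimality forces
$\int_\Omega\omega\cdot j=0$.

\medskip\noindent\textbf{The loop.}
Let $\theta_\delta$ be a mollifier of radius $\delta$ on $\R^{1+d}$, and let
$\gamma\colon[0,1]\to\Omega$ be a closed polygon at distance more than $\delta$
from the complement of $\Omega$. Take
\[
 j(z)=\int_0^1\theta_\delta(\gamma(s)-z)\,\gamma'(s)\dd s,
 \qquad z=(t,x).
\]
Its space-time divergence is
$-\int_0^1\frac{\mathrm d}{\mathrm ds}\theta_\delta(\gamma(s)-z)\dd s=0$.
Hence, by Fubini,
\begin{equation}
\label{eq:loop}
 \oint_\gamma(\omega*\theta_\delta)\cdot\mathrm dz=\int_\Omega\omega\cdot j=0 .
\end{equation}
If $\omega$ is continuous, letting $\delta\to0$ gives
$\oint_\gamma\omega\cdot\mathrm dz=0$ for every closed polygon in $\Omega$.
Choose a base point in each component of $\Omega$, and let $\varphi(z)$ be the
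line integral of $\omega$ from that point to $z$.
Then $\varphi$ is $C^1$ and $\nabla_{t,x}\varphi=\omega$.
This completes the proof in the classical setting.

\medskip\noindent\textbf{Discontinuous $\omega$.}
In general we take the line integral first and the limit second.
Fix a ball $B\Subset\Omega$ and a connected open set $U$ with
$B\subset U\Subset\Omega$.
For small $\delta$, Eq.~\ref{eq:loop} gives
$\omega*\theta_\delta=\nabla_{t,x}\varphi^\delta$ on $U$, and we normalize
$\int_B\varphi^\delta=0$.
These gradients converge to $\omega$ in $L^1(U)$. By Poincar\'e's inequality, on
each ball in $U$ the function $\varphi^\delta$ minus its mean over that ball
converges in $L^1$.
The means converge on $B$, and their convergence passes from any ball to an
overlapping one.
So $\varphi^\delta\to\varphi$ in $L^1_{\rm loc}(U)$, with
$\nabla_{t,x}\varphi=\omega$ and $\int_B\varphi=0$.
These two conditions determine $\varphi$, so the limits agree as $U$ increases to
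the component of $\Omega$ containing $B$. We do this in each component.
Finally, a function whose weak gradient is continuous on an open set is $C^1$
there.
\end{proof}

The competitors above are as smooth as $(\rho,u)$. The proof therefore applies
unchanged if the minimization is restricted to smooth flows.

\begin{proof}[Proof of Corollary~\ref{cor:newton}]
Mixed distributional derivatives of $\varphi$ commute, so Eq.~\ref{eq:omega}
gives $\partial_tu=\nabla G-(\nabla^2\varphi)u$.
Both sides are continuous, so this holds pointwise.
Along $\dot X_t=u_t(X_t)$ we get
$\ddot X_t=\partial_tu+(\nabla^2\varphi)u=\nabla G$.
\end{proof}

\subsection{The hard-potential limit}
\label{app:hard}

Here $\md=\W^2$ and the marginals are absolutely continuous, as in
\citet[Prop.~A.5]{kansal}.
The strengths and kernels depend on an index $n$, and $F_n$ is the corresponding
action. We assume that for each $k$, as $n\to\infty$,
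\begin{equation}
\label{eq:regime}
 w_k\to\infty,\qquad
 a_k:=\int_0^1\lambda_k\dd t\to1,\qquad
 w_kb_k\to0,\quad\text{where } b_k:=\int_0^1|t-t_k|\,\lambda_k\dd t .
\end{equation}
This includes their regime, in which
$\lambda_k(t)=\tau^{-1}\eta_k((t-t_k)/\tau)$ with $\int\eta_k=1$, $w\to\infty$
and $w\tau\to0$. Indeed $b_k\le\tau\int|s|\eta_k(s)\dd s$, and the last integral
is taken to be finite (see App.~\ref{app:tails}).
Write $\nu_t=(\mathrm{id},u_t)_\#\rho_t$ for the joint law of position and
velocity, and identify velocities that agree $\rho$-almost everywhere.

\begin{proposition}[Hard-potential limit]
\label{prop:hard}
Under Eq.~\ref{eq:regime}:
\begin{itemize}
\item[(i)] $\inf F_n\to E^*$, and any flows with
$F_n[\rho^n,u^n]\le\inf F_n+o(1)$ satisfy
\[
 \sup_{t}\W(\rho^n_t,\rho^*_t)\to0,
 \qquad
 \int_0^1\W^2(\nu^n_t,\nu^*_t)\dd t\to0 .
\]
\item[(ii)] $(\rho^*,u^*)$ is the unique minimizer of $\FHC$.
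\item[(iii)] $F_n$ $\Gamma$-converges to $\FHC$, where a sequence of flows
converges if $\rho^n\to\rho$ uniformly in $\W$ and $\rho^nu^n\to\rho u$ in
distributions.
\end{itemize}
\end{proposition}

\begin{proof}
We first prove two inequalities for an arbitrary flow.
Let $X$ be its sample trajectory (F1), and put $e_k=\W(\rho_{t_k},\mu_{t_k})$ and
$e=\max_ke_k$.

\medskip\noindent\textbf{The penalty.}
By Cauchy--Schwarz,
$\W^2(\rho_t,\rho_{t_k})\le\E\|X_t-X_{t_k}\|^2\le2\T|t-t_k|$.
The triangle inequality, first for $\W$ and then in $L^2(\lambda_k\mathrm dt)$,
gives
\[
 \bigl|\sqrt{P_k}-\sqrt{a_k}\,e_k\bigr|\le\sqrt{2\T b_k}.
\]
With Eq.~\ref{eq:regime}, this has two consequences.
\begin{itemize}
\item[(a)] For a fixed flow with $e=0$, we have $w_kP_k\le2\T w_kb_k\to0$, so
$F_n\to\T$.
\item[(b)] Along a sequence of flows with $F_n$ bounded, $\T$ is bounded and
$P_k\le F_n/w_k\to0$, so $e\to0$.
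\end{itemize}

\medskip\noindent\textbf{The polygon.}
Given $X$, draw each $Y_{t_k}$ from the conditional law at $X_{t_k}$ of an
optimal coupling of $\rho_{t_k}$ and $\mu_{t_k}$. Thus $Y_{t_k}\sim\mu_{t_k}$.
Extend $Y$ linearly on each $I_k$ and set $R=X-Y$, so that $R_0=0$ and
$\E\|R_{t_k}\|^2=e_k^2$.
In the expansion of $\T=\frac12\E\int_0^1\|\dot Y+\dot R\|^2\dd t$, the cross
term is
\[
 \sum_{k=0}^K\frac1{\Delta_k}\,
 \E\bigl[(Y_{t_{k+1}}-Y_{t_k})\cdot(R_{t_{k+1}}-R_{t_k})\bigr].
\]
By Cauchy--Schwarz its absolute value is at most $Ce$, where $C$ depends only on
the times $t_k$ and the second moments of the $\mu_{t_k}$. Therefore
\begin{equation}
\label{eq:polygon}
 \frac12\,\E\!\int_0^1\|\dot R_t\|^2\dd t
 +\sum_{k=0}^K
 \frac{\E\|Y_{t_{k+1}}-Y_{t_k}\|^2-\W^2(\mu_{t_k},\mu_{t_{k+1}})}{2\Delta_k}
 \;\le\;\T-E^*+Ce ,
\end{equation}
and every term on the left is nonnegative.

\medskip\noindent\textbf{Convergence.}
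Consider any sequence of flows with
\begin{equation}
\label{eq:almost}
 F_n[\rho^n,u^n]\le E^*+o(1).
\end{equation}
By (a) applied to $(\rho^*,u^*)$, the sequences in (i) are of this kind.
By (b), $e\to0$. Since $\T\le F_n$, Eq.~\ref{eq:polygon} shows that
$F_n[\rho^n,u^n]\to E^*$ and that every term on its left tends to zero.
In particular $\inf F_n\to E^*$.

The laws $\pi_k^n$ of $(Y_{t_k},Y_{t_{k+1}})$ have fixed marginals, so they are
tight. Their costs tend to the optimal cost, so by lower semicontinuity every
weak limit point is optimal, and equals $\pi_k$ by (F2).
Their second moments are fixed, so $\pi^n_k\to\pi_k$ in $\W$ by (F3).
On $I_k$, the pair $(Y_t,\dot Y_t)$ is the image of $(Y_{t_k},Y_{t_{k+1}})$ under
a linear map that is bounded uniformly in $t$ and sends $\pi_k$ to $\nu_t^*$.
Its law therefore tends to $\nu^*_t$ in $\W$, uniformly in $t$.
Since $X=Y+R$ and
\[
 \sup_t\E\|R_t\|^2\le\E\int_0^1\|\dot R_t\|^2\dd t\to0,
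\]
part (i) follows.

\medskip\noindent\textbf{The limit problem.}
Eq.~\ref{eq:polygon} with $e=0$ gives $\min\FHC=E^*$.
If a flow attains this value, then by (a) the constant sequence satisfies
Eq.~\ref{eq:almost}, so the flow is $(\rho^*,u^*)$. This proves (ii).

For (iii), constant sequences are recovery sequences by (a).
If flows converge with $F_n$ bounded along a subsequence, their limit has $e=0$
by (b). The liminf inequality then follows from $F_n\ge\T$, because
\[
 \T[\rho,u]=\sup_{\xi\in C_c^\infty}\int_0^1\!\!\int
 \bigl(\xi\cdot u_t-\tfrac12\|\xi\|^2\bigr)\dd\rho_t\dd t
\]
is a supremum of continuous functionals, hence lower semicontinuous.
\end{proof}

\section{Tails of the temporal kernels}
\label{app:tails}

This appendix is not needed for the proofs above. It concerns the rescaled
kernels $\lambda_k(t)=\tau^{-1}\eta_k((t-t_k)/\tau)$.

\paragraph{Light tails.}
The proof of part (i) uses $w_kb_k\to0$ only to obtain $b_k\to0$ and
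$w_kP_k[\rho^*]\to0$.
The curve $\rho^*$ is Lipschitz in $\W$, so $P_k[\rho^*]=O(\tau^2)$ if $\eta_k$
has a finite second moment.
For the Gaussian, box and triangle kernels of \citet{kansal}, part (i) thus holds
under the weaker conditions $w\to\infty$ and $w\tau^2\to0$.

\paragraph{Heavy tails.}
With no moment condition, $w\tau\to0$ is not sufficient.
Take $d=K=1$, $t_1=\frac12$, $\mu_0=\mu_1=\mathcal N(1,1)$ and
$\mu_{1/2}=\mathcal N(0,1)$, with
\[
 \eta(s)=\tfrac14(1+|s|)^{-3/2},\qquad w=\tau^{-3/4}.
\]
Minimizers exist. Indeed, by Jensen's inequality, replacing a flow with means
$q(t)$ by the rigid translation $\mathcal N(q(t),1)$ does not increase the
action. This reduces the problem to minimizing the coercive quadratic functional
$\int_0^1(\frac12\dot q^2+w\lambda_1q^2)\dd t$ over $q\in H^1$ with
$q(0)=q(1)=1$.

Put $c=\frac14\tau^{-1/4}$, which tends to infinity. Then
$w\lambda_1(t)=c\,(\tau+|t-\frac12|)^{-3/2}$.
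For small $\tau$, this is at least $c$ on $[0,1]$, and at most $8c$ where
$|t-\frac12|\ge\frac14$.
Let $h=c^{-1/2}\le\frac14$. Translate $\mu_0$ to $\mu_{1/2}$ at constant speed
during $[0,h]$, wait, and translate back during $[1-h,1]$.
This flow has action at most $1/h+16ch=17\sqrt c$.
Every minimizer therefore satisfies
\[
 \int_0^1\W^2(\rho_t,\mu_{1/2})\dd t\le\frac{17}{\sqrt c}\to0 .
\]
For $\rho^*$ the same integral is $\int_0^1(1-2t)^2\dd t=\frac13$.
So the minimizers do not converge to $\rho^*$, although $w\to\infty$ and
$w\tau=\tau^{1/4}\to0$.

\end{document}
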